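# Margin Boosting Against Any Attack with Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin boosting builds a robust ensemble from classifiers that only handle perturbations fixed in advance. It samples from an exponential distribution over all perturbations, a step that implementations replace with an attack, without a guarantee. We show that in the statistical query model, any attack can replace the sampler.

Suppose the data are robustly labeled by one of $N$ targets. Suppose also that a non-robust weak learner attains edge $\gamma$ on every distribution labeled by a target, using $q$ queries of tolerance $\tau$. Then, for any white-box attack, an expected $O(q\log N/(\gamma\tau^2))$ queries of tolerance $\alpha\tau/8$ yield an ensemble that this attack fools with probability at most $\alpha$. A worst-case attack gives adversarial risk at most $\alpha$. The reduction adds no dependence on the dimension, the number of classes or the perturbation set. For constant $\gamma,\tau,\alpha$, its query count is optimal up to logarithmic factors.

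For finite families of binary problems, we also show that robust learning is equivalent to learning under fixed perturbations, with overhead polynomial in the learner's parameters, the accuracy and the logarithm of the family size. All of our bounds count queries, not running time.

## 1. Introduction

A defense must withstand an adversary who inspects the trained model before choosing a perturbation. Many defenses that handle a fixed collection of perturbations fail this test (Tramèr et al., 2020).

Zhang et al. (2022) observed that ensembles can reverse the order of play. If every *fixed* distribution of perturbed examples admits a base classifier with a small edge, a minimax argument gives one ensemble that handles all perturbations. Their algorithm, MRBoost, searches for this ensemble by keeping exponential weights over the whole perturbation set. Their experiments substitute an attack for this sampler, and they leave better samplers to future work.

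Two known obstacles suggest that such a substitution should fail. First, alternating between attacking and retraining can take exponentially many rounds. Second, Bubeck et al. (2019) constructed distributions that are easy to classify, and that admit robust classifiers, but for which finding one takes exponentially many statistical queries. The statistical query model covers algorithms that see data only through approximate averages, including approximate gradients. These obstacles motivate the following question:

> *Is learning against an adversary who sees the model harder than learning against one who moves first?*

We show that it is harder by only a polynomial number of queries, provided the target has a description of polynomial length. Our booster keeps weights on the candidate targets. In each round it publishes an ensemble, lets the attack respond, and reads a single bit about the response.

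**Contributions.**

- We give a booster that turns a statistical-query weak learner for a finite family of targets into a defense against any given attack. It does not need to know the perturbation set (Theorem 1).
- For finite families of distributions, we prove that learning under fixed perturbations is necessary and sufficient for robust learning. The error is preserved up to an arbitrarily small additive term for two classes, and up to a further factor of two otherwise (Theorem 2).
- We prove that the product $q\log N$ is necessary up to logarithmic factors, even for known $\ell_2$ perturbations. We also show that a single model can require exponentially more queries than an ensemble (Theorem 3 and Proposition 4).
- We derive these upper bounds from a general regret theorem. It also shows that a finite class that is learnable from statistical queries can be learned online from one bit per mistake (Theorem 6 and Corollary 7).

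## 2. Preliminaries

**Notation.** Inputs lie in $\mathbb R^d$, labels lie in a set of size $K$, and $\mathcal B$ is an arbitrary nonempty set of perturbations. For a function $\varphi$ and a distribution $P$, we write $\varphi(P)=\mathbb E_P[\varphi]$. All functions are assumed measurable, including selections of worst-case perturbations. Throughout, $N\ge2$, $q\ge1$ and $\alpha,\gamma,\tau\in(0,1]$.

**Adversarial Risk.** The adversarial risk of a classifier $f$ is
$$R^{\rm adv}(f)=\Pr_{(x,y)\sim P}[\exists\,\delta\in\mathcal B:\ f(x+\delta)\ne y].$$
A *target* is a set $S_c$ of labeled points, such as the graph of a total or partial classifier. It *robustly labels* $P$ if, almost surely, $(x+\delta,y)\in S_c$ for all $\delta\in\mathcal B$.

**Ensembles.** An ensemble is a finitely supported distribution $Q$ over classifiers, and it predicts by plurality. Its votes and its margin are
$$[h_Q(z)]_y=\Pr_{h\sim Q}[h(z)=y],\qquad \mathrm{mg}(Q,z,y)=[h_Q(z)]_y-\max_{y'\ne y}[h_Q(z)]_{y'}.$$
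The *edge* of $h$ on a distribution of triples $(z,y,y')$ with $y'\neq y$ is
$$\Pr[h(z)=y]-\Pr[h(z)=y'].$$
This is the quantity in the weak learning condition of Zhang et al. (2022). Ordinary error at most $(1-\gamma)/2$ implies edge at least $\gamma$.

**Attacks.** An attack is any randomized map $(Q,x,y)\mapsto\delta\in\mathcal B$. It sees the entire ensemble. We assume nothing about its efficiency or about how close it comes to the worst case.

**Statistical Queries.** A query is a function $\varphi$ with values in $[0,1]$. An oracle of tolerance $\tau$ for $P$ may return any number within $\tau$ of $\varphi(P)$ (Kearns, 1998). A *$(q,\tau)$-learner* draws a seed from a finite set, makes at most $q$ adaptive queries whatever the answers, and outputs a classifier. Its guarantee must hold for every oracle of tolerance $\tau$, in expectation over the seed.

### 2.1 Related Work

**Adversarial Robustness.** Montasser et al. (2019) proved that VC classes are robustly learnable by improper learners. Montasser (2026) and Hanneke and Shaeiri (2026) obtained the optimal sample complexity by aggregating robust empirical risk minimizers. Their algorithms use raw examples, and Proposition 4 shows that finding a single robust member of the class can take exponentially many statistical queries.

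Feige et al. (2015), Montasser et al. (2020) and Zhang et al. (2022) reduce robust learning to non-robust learning by reweighting the perturbation set. Their cost depends on the size of that set. Abernethy et al. (2021) require a weak learner that is itself robust.

Montasser et al. (2021) handle unknown perturbation sets with an online learner that sees complete counterexamples. Feldman and Xiao (2015) bound the Littlestone dimension of privately learnable classes, but the resulting online learner also needs complete counterexamples.

**Statistical Queries and Online Learning.** Aslam and Decatur (1993) developed boosting with statistical queries for a fixed distribution. Blanc et al. (2022) compare adaptive and oblivious adversaries that corrupt a *training sample*, which is a different notion of adaptivity from ours.

Our proof combines two existing ideas. Running a learner on a reference distribution is the standard route to statistical query lower bounds (Kearns, 1998; Feldman, 2017), and we use it in Lemma 8.

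Lemma 9 is an instance of exploration by optimization (Lattimore and György, 2021; Foster et al., 2022). The closest technical precedents are Chen and Rakhlin (2025) and Liu et al. (2025). They study adversaries confined to one of several sets of models, and the former also treats statistical queries. We use an arbitrary weak learner to bound the resulting optimization problem. To our knowledge, the consequences for adversarial robustness are new.

## 3. Margin-Boosting from Attacks

### 3.1 Fixed Perturbations are Enough

We address three questions:

1. Can a weak learner be boosted using only statistics of attacked examples?
2. Can any statistical query algorithm learn robustly under a weaker condition than learnability under fixed perturbations?
3. How many extra queries are necessary?

Throughout, put
$$\Lambda=\frac{16q}{\tau^2},\qquad R=\Lambda\ln N+1.$$

**Theorem 1.** *Suppose that one of the following holds.*

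*(a) One of the targets $S_1,\dots,S_N$ robustly labels $P$. A $(q,\tau)$-learner has expected edge at least $\gamma$ on every distribution of triples whose pairs $(z,y)$ lie in a single target.*

*(b) A base class $\mathcal H$ of size $N$ has an ensemble $Q^*$ such that, almost surely, $\mathrm{mg}(Q^*,x+\delta,y)\ge\gamma$ for all $\delta\in\mathcal B$. On every distribution of triples, a $(q,\tau)$-learner has expected edge at least the best edge in $\mathcal H$ minus $\gamma/4$.*

*Then there is a booster with the following property. For every attack, it makes an expected $O(R/\gamma)$ queries of tolerance $\alpha\tau/8$ to attacked examples $(x+\delta,y)$. It returns an ensemble $Q$ of outputs of the learner such that*
$$\Pr[\mathrm{mg}(Q,x+\delta,y)\le\gamma/2]\le\alpha,$$
*where $(x,y)\sim P$ and $\delta$ is the attack's response to $(Q,x,y)$.*

For a known set $\mathcal B$, take the attack that minimizes the margin. Each query is then a function of a clean example. We obtain an ordinary statistical query algorithm with adversarial risk at most $\alpha$.

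The next theorem needs neither realizability nor a distribution-free learner. A *fixed perturbation* of $P$ is any joint law of $(x,y,\delta)$ with $(x,y)\sim P$ and $\delta\in\mathcal B$. It is chosen before the learner runs.

**Theorem 2.** *Let $P_1,\dots,P_N$ be distributions and let $e_1,\dots,e_N\in[0,1]$. Suppose that a $(q,\tau)$-learner, when querying any fixed perturbation of any $P_c$, outputs $h$ with*
$$\mathbb E\Pr[h(x+\delta)\ne y]\le e_c.$$
*Then $O(R/\alpha)$ queries of tolerance $\min\{\tau/2,\alpha/4\}$ to the unknown $P_c$ suffice to find a classifier with expected adversarial risk at most*
$$e_c+\alpha\quad\text{if }K=2,\qquad 2(e_c+\alpha)\quad\text{for every }K.$$
*Conversely, any $(q,\tau)$-learner with expected adversarial risk at most $e_c$ on each $P_c$ satisfies the hypothesis.*

**Theorem 3.** *Let $n\ge1$ and $q\ge2$, and let $\mathcal B$ be the $\ell_2$ ball of radius $\sqrt n/2$ in $\mathbb R^{nq}$. There are $N=(2q)^n$ binary targets with a $(q,1/16)$-learner satisfying Theorem 1(a) for $\gamma=1/4$, such that the following holds.*

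*Suppose an algorithm makes at most $T\ge1$ queries of tolerance $\sigma$ and has expected adversarial risk at most $1/3$ on every robustly labeled distribution. Then*
$$T\ln(24T)=\Omega(\sigma^2nq)=\Omega\!\left(\frac{\sigma^2q\log N}{\log(2q)}\right).$$

**Discussion.** Zhang et al. (2022) argue that their weak learning condition is the weakest one under which a robust ensemble *exists*. Theorem 2 gives the corresponding statement about *finding* a robust classifier with statistical queries. Theorem 3 shows that, at constant tolerance, the factors $q$ and $\log N$ must multiply.

The ensemble in Theorem 1 cannot be replaced by a single model.

**Proposition 4.** *For $n\ge4$ there is a class of $2^n-1$ binary classifiers on $\mathbb R^{2n}$ with the following properties, where $\mathcal B$ is the unit $\ell_\infty$ ball.*

1. *An $(n+1,1/40)$-learner that outputs members of the class has expected edge at least $1/2$ on every distribution labeled by a member.*
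2. *Any algorithm that outputs a single member with expected adversarial risk at most $1/3$ on every robustly labeled distribution needs $\Omega(\sigma^22^n)$ queries of tolerance $\sigma$.*

For deterministic learners of binary classifiers, finiteness is automatic.

**Proposition 5.** *Let $\mathcal C$ be a class of total binary classifiers. If a deterministic $(q,\tau)$-learner has edge at least $\gamma$ on every distribution labeled by a member of $\mathcal C$, then*
$$\ln|\mathcal C|=O\big(q^2\log^2(4/\tau)/\gamma^2\big).$$
*Hence Theorem 1(a) applies with a query count polynomial in $q$, $1/\tau$ and $1/\gamma$ alone.*

**Comparison with Bubeck et al. (2019).** Their exponential separation concerns a family of $2^{\mathrm{poly}(d)}$ distributions. By Theorem 2, any such family that is hard to learn robustly is already hard under perturbations fixed before training. By Theorem 1, no such separation exists for robustly labeled data when a class of $2^{\mathrm{poly}(d)}$ classifiers has a distribution-free learner with polynomial parameters.

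**Comparison with Zhang et al. (2022).** Theorem 1(b) assumes an approximate statistical query implementation of the weighted error minimization in MRBoost, and it dispenses with the sampler.

The convergence bound of MRBoost depends on the volume of $\mathcal B$. Over a continuum it also needs a regularity assumption, because the sampler cannot see null sets. For example, let $\mathcal H$ contain a perfect classifier and one that errs at a single perturbation. MRBoost may select the second forever. Theorem 1 needs no such assumption.

Simply retraining on attacked examples does not give Theorem 1. Let $h_j$ err exactly at the perturbations $\delta_{j+1},\dots,\delta_N$ of one example. Suppose the attack returns the first successful perturbation, and the learner returns the first classifier that fits those seen so far. Each round then advances $j$ by at most one. Hazan and Koren (2016) prove general lower bounds of this kind for best-response oracles.

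### 3.2 Robust Boosting Algorithm

Theorems 1 and 2 follow from one game. Let $\mathcal W$ be a space of observations, and give each hypothesis $h$ a payoff $m_h:\mathcal W\to[-1,1]$. Write $m_Q=\mathbb E_{h\sim Q}m_h$.

For each $c\in[N]$, let $\mathcal K_c$ be a nonempty **convex** set of distributions on $\mathcal W$, and let $b_c$ be a bounded benchmark function. We are given a $(q,\tau)$-learner whose output $h$ satisfies
$$\mathbb E\,m_h(P)\ge b_c(P)\qquad\text{for every }c\text{ and every }P\in\mathcal K_c.\tag{1}$$

In round $t$, the booster publishes $Q_t$. The adversary sees $Q_t$ and the entire past, and either ends the game or chooses a distribution $D_t$. The booster then draws a query $\varphi$ and receives one bit. The law of this bit may depend on the past, on $D_t$ and on $\varphi$, but its mean must be within $\tau/2$ of $\varphi(D_t)$.

An oracle of tolerance $\tau/2$ supplies such a bit: clip its answer to $[0,1]$ and flip a coin with that mean. A single example $w\sim D_t$ also supplies one, through a coin with mean $\varphi(w)$.

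To define the algorithm, let $G$ consist of $1$ and the multiples of $\tau/2$ in $[0,1]$. Write $[a]$ for a nearest point of $G$, so that $|[a]-a|\le\tau/4$. Let $\Phi$ and $\mathcal H_0$ be the sets of queries and outputs that the learner can produce when all answers lie in $G$. Both sets are finite, and we may assume that $\Phi$ is nonempty.

Let $Z_c$ be the closure of the set of pairs $(r,a)\in\mathbb R^{\mathcal H_0}\times[0,1]^\Phi$ for which some $P\in\mathcal K_c$ satisfies
$$r_h=b_c(P)-m_h(P),\qquad |a_\varphi-\varphi(P)|\le\tau/2\qquad\text{for all }h,\varphi.$$
Thus $r$ lists regrets and $a$ lists admissible answers. Each $Z_c$ is nonempty, compact and convex.

A *move* is a tuple $(h,\varphi,\pi^0,\pi^1)$, where $h\in\mathcal H_0$, $\varphi\in\Phi$, and $\pi^0,\pi^1$ are distributions on $[N]$ with full support. Given current weights $\pi$, the *cost* of the move at $c$ and $(r,a)\in Z_c$ is
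$$r_h-\Lambda\left(a_\varphi\ln\frac{\pi^1(c)}{\pi(c)}+(1-a_\varphi)\ln\frac{\pi^0(c)}{\pi(c)}\right).\tag{2}$$

> **Algorithm 1: SQBoost**
>
> Let $\pi_1$ be uniform on $[N]$. For $t=1,2,\dots$:
>
> 1. Choose a finitely supported distribution $M_t$ over moves whose expected cost, with $\pi=\pi_t$, is at most $2^{-t}$ for every $c$ and every $(r,a)\in Z_c$.
> 2. Publish the law $Q_t$ of $h$ under $M_t$. The adversary chooses $D_t$.
> 3. Draw a move from $M_t$, submit its query, and receive a bit $\beta$.
> 4. Set $\pi_{t+1}=\pi^\beta$.

Step 1 uses no data. The reason it is feasible is that we can run the learner on the average of the responses that the different targets might produce. Either its output works for most targets, or one of its queries distinguishes between them. Appendix A turns this observation into the following bound.

**Theorem 6.** *Under (1), Step 1 is always feasible. Let $c\in[N]$, and suppose the adversary always plays in $\mathcal K_c$ and ends the game after a bounded, possibly random, number $T$ of rounds. Then*
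$$\mathbb E\sum_{t=1}^T\big(b_c(D_t)-m_{Q_t}(D_t)\big)\le\frac{16q\ln N}{\tau^2}+1=R.$$

The bound does not grow with $T$. Moreover, Algorithm 1 only asks queries that the learner itself could ask.

**Corollary 7.** *Take targets and a learner as in Theorem 1(a). There is an online learner that makes at most $R/\gamma$ mistakes in expectation on any adaptively chosen sequence from a single target. Apart from being told that it erred, it receives only one bit about each misclassified example.*

## 4. Conclusion and Future Work

For finite families of targets, adapting to the model gives an adversary only a polynomial advantage in statistical query complexity. Ensembles are necessary for this conclusion, and any attack suffices to train an ensemble against that attack.

**Future Work.** Step 1 of Algorithm 1 solves a game of exponential size, and the ensemble may have exponentially many members. We therefore do not obtain an efficient training method. Blum (1994) separates efficient PAC learning from efficient online learning under cryptographic assumptions, which suggests that efficiency will need further structure. It remains open which weak learners admit an efficient Step 1, and what the optimal dependence on $\gamma$ and $\tau$ is.

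## A. Proofs of Section 3.2

### A.1 Intermediate Results

**Lemma 8.** *Let $\lambda$ be a distribution on $[N]$, and let $(r^c,a^c)\in Z_c$ for each $c$. Put $V=\max_{\varphi\in\Phi}\mathrm{Var}_{c\sim\lambda}(a^c_\varphi)$. Then*
$$\min_{h\in\mathcal H_0}\sum_c\lambda_cr^c_h\le2\Lambda V.$$

*Proof.* Both sides are continuous, so we may assume that each $(r^c,a^c)$ comes from a distribution $P^c\in\mathcal K_c$. Put $\bar a=\sum_c\lambda_ca^c$.

Let the oracle $O$ answer $\varphi$ with $[\bar a_\varphi]$. Let $O_c$ give the same answer if $|a^c_\varphi-\bar a_\varphi|\le\tau/4$, and answer $[a^c_\varphi]$ otherwise. All answers lie in $G$, so all queries lie in $\Phi$.

Every answer of $O_c$ is within $\tau/4+\tau/4+\tau/2=\tau$ of $\varphi(P^c)$. Thus $O_c$ is a valid oracle for $P^c$.

Run the learner with a common seed against $O$ and against each $O_c$. Call the outputs $h$ and $h^c$. By (1), $\mathbb E\,r^c_{h^c}\le0$.

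Fix the seed. The queries in the run against $O$ do not depend on $c$. We have $h^c=h$ unless one of these queries satisfies $|a^c_\varphi-\bar a_\varphi|>\tau/4$. Chebyshev's inequality and a union bound give
$$\Pr_{c\sim\lambda}[h^c\ne h]\le\frac{16qV}{\tau^2}=\Lambda V.$$
Payoffs lie in $[-1,1]$, so $|r^c_h-r^c_{h^c}|\le2$. Averaging over the seed gives $\mathbb E\sum_c\lambda_cr^c_h\le2\Lambda V$, and some seed attains this bound. ∎

**Lemma 9.** *For every $\pi$ with full support and every $\eta>0$, there is a finitely supported distribution over moves whose expected cost is at most $\eta$ for all $c$ and all $(r,a)\in Z_c$.*

*Proof.* Let
$$Z=\big\{(\lambda_c,\lambda_cr^c,\lambda_ca^c)_{c\in[N]}:\ \lambda\text{ a distribution on }[N],\ (r^c,a^c)\in Z_c\big\}.$$
This set is finite-dimensional and compact. It is convex because each $Z_c$ is convex. For a move $\mu$, let $L_\mu(\zeta)$ be the $\lambda$-average of the costs (2) at $\zeta\in Z$. This is a linear function of $\zeta$.

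We claim that every $\zeta\in Z$ admits a move with $L_\mu(\zeta)<\eta$. Choose $h$ from Lemma 8, and choose $\varphi$ attaining $V$. Draw $c\sim\lambda$ and then $\beta\sim\mathrm{Bernoulli}(a^c_\varphi)$. Let $\lambda(\cdot\mid\beta)$ be the posterior, defined arbitrarily if that value of $\beta$ has probability zero. For $\kappa\in(0,1)$, set
$$\pi^\beta=(1-\kappa)\lambda(\cdot\mid\beta)+\kappa\pi.$$
Then
$$
\begin{aligned}
\mathbb E\ln\frac{\pi^\beta(c)}{\pi(c)}
&\ge\ln(1-\kappa)+I(c;\beta)+\mathrm{KL}(\lambda\|\pi)\\
&\ge\ln(1-\kappa)+2V.
\end{aligned}
$$
The last step applies Pinsker's inequality to
$$I(c;\beta)=\sum_c\lambda_c\,\mathrm{KL}\big(\mathrm{Bernoulli}(a^c_\varphi)\,\|\,\mathrm{Bernoulli}(\bar a_\varphi)\big).$$
Lemma 8 now gives $L_\mu(\zeta)\le-\Lambda\ln(1-\kappa)$. This is below $\eta$ for small $\kappa$, which proves the claim.

The open sets $\{L_\mu<\eta\}$ cover $Z$, so finitely many moves suffice to cover it. Apply the minimax theorem to the simplex over these moves and the compact convex set $Z$. It gives a distribution $M$ with $\mathbb E_{\mu\sim M}L_\mu(\zeta)\le\eta$ for every $\zeta\in Z$. Taking $\lambda$ to be a point mass finishes the proof. ∎

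### A.2 Proof of Theorem 6

Lemma 9 makes Step 1 feasible. Let $\mathcal F_t$ contain everything up to the adversary's decision in round $t$, so that $\{t\le T\}\in\mathcal F_t$.

On this event, let $a_\varphi$ be the conditional mean of the bit that query $\varphi$ would receive, and let $r_h=b_c(D_t)-m_h(D_t)$. Then $(r,a)\in Z_c$. The move is drawn after $D_t$ is chosen, so Step 1 gives
$$b_c(D_t)-m_{Q_t}(D_t)\le\Lambda\,\mathbb E\left[\ln\frac{\pi_{t+1}(c)}{\pi_t(c)}\,\middle|\,\mathcal F_t\right]+2^{-t}.$$
Multiply by $\mathbb I(t\le T)$, take expectations, and sum over $t$. The logarithms telescope to $\ln(\pi_{T+1}(c)/\pi_1(c))\le\ln N$, and $\sum_t2^{-t}\le1$. ∎

### A.3 Proof of Corollary 7

Let observations be triples, with payoff
$$m_h(z,y,y')=\mathbb I(h(z)=y)-\mathbb I(h(z)=y').\tag{3}$$
Let $\mathcal K_c$ contain all distributions of triples with $(z,y)\in S_c$, and let $b_c\equiv\gamma$. Then (1) holds.

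Predict with the current ensemble, and advance Algorithm 1 only after a mistake. Take $D_t$ to be the point mass at $(z,y,y')$, where $y'$ is the wrong prediction. Draw the bit with mean $\varphi(z,y,y')$.

At each mistake $m_{Q_t}(D_t)\le0$, so the mistake adds at least $\gamma$ to the sum in Theorem 6. Truncating the game and applying monotone convergence bounds the expected number of mistakes by $R/\gamma$. ∎

## B. Proofs of Section 3.1

### B.1 Proof of Theorem 1

Use the payoff (3). In case (a), take $\mathcal K_c$ and $b_c$ as in Section A.3. In case (b), index the sets by $h\in\mathcal H$, let every $\mathcal K_h$ contain all distributions of triples, and put $b_h=m_h-\gamma/4$. Condition (1) holds in both cases.

Run Algorithm 1. In round $t$, let $z=x+\delta$ be the attack's response to $Q_t$. Let $y'$ be a wrong label with the largest vote at $z$, breaking ties by a fixed rule. Define
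$$F=\{\mathrm{mg}(Q_t,z,y)\le\gamma/2\},\qquad p=\Pr(F),\qquad \sigma=\alpha\tau/8.$$

Query $p$ and receive $\hat p$. If $\hat p\le3\alpha/4$, return $Q_t$. This output is correct, because $p\le3\alpha/4+\sigma\le\alpha$.

Otherwise $p>0$, and we let $D_t$ be the law of $(z,y,y')$ conditioned on $F$. To answer the booster's query $\varphi$, query $u=\mathbb E[\mathbb I(F)\varphi]$ and receive $\hat u$. Since $0\le u\le p$,
$$\left|\frac{\hat u}{\hat p}-\varphi(D_t)\right|\le\frac{|\hat u-u|}{\hat p}+\frac up\cdot\frac{|p-\hat p|}{\hat p}\le\frac{2\sigma}{\hat p}\le\frac\tau3.$$
This supplies a valid bit. Each completed round therefore uses two queries and has $m_{Q_t}(D_t)\le\gamma/2$.

In case (a), $D_t\in\mathcal K_c$ for the true target $c$. Each completed round adds at least $\gamma/2$ to the sum in Theorem 6.

In case (b), average the bound of Theorem 6 over $h\sim Q^*$. Since $m_{Q^*}(D_t)\ge\gamma$, each completed round adds at least $\gamma-\gamma/4-\gamma/2=\gamma/4$.

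By truncation and monotone convergence, the expected number of completed rounds is at most $4R/\gamma$. The expected number of queries is at most $8R/\gamma+1$. ∎

### B.2 Proof of Theorem 2

Let observations be $(x,y,\delta)$, with $m_h=-\mathbb I(h(x+\delta)\ne y)$ and $b_c\equiv-e_c$. Let $\mathcal K_c$ be the convex set of fixed perturbations of $P_c$. Define
$$\ell(Q)=\mathbb E_{(x,y)\sim P_c}\max_{\delta\in\mathcal B}\big(1-[h_Q(x+\delta)]_y\big).$$

Run Algorithm 1 for $T=\lceil2R/\alpha\rceil$ rounds. Obtain $D_t$ by attaching to each example a perturbation that attains this maximum for $Q_t$. Every query to $D_t$ is then a query to $P_c$, and $m_{Q_t}(D_t)=-\ell(Q_t)$. Theorem 6 gives
$$\mathbb E\min_{t\le T}\ell(Q_t)\le e_c+\alpha/2.$$
Query each $\ell(Q_t)$ with tolerance $\alpha/4$, and keep the ensemble $Q$ with the smallest answer. Then $\mathbb E\,\ell(Q)\le e_c+\alpha$.

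Plurality can err only when the correct label has at most half of the vote. Its adversarial risk is therefore at most $2\ell(Q)$.

For labels $\{0,1\}$, draw $\theta$ uniformly from $[0,1]$ once, and output
$$f_\theta(z)=\mathbb I([h_Q(z)]_1>\theta).$$
The adversary may know $\theta$. An example with $y=0$ is vulnerable exactly when $\theta<\max_\delta[h_Q(x+\delta)]_1$. An example with $y=1$ is vulnerable exactly when $\theta\ge\min_\delta[h_Q(x+\delta)]_1$. Hence $\mathbb E_\theta R^{\rm adv}(f_\theta)=\ell(Q)$.

For the converse, run the robust learner with queries that ignore $\delta$. Its error under any fixed perturbation is at most its adversarial risk. ∎

### B.3 Proof of Theorem 3

The construction hides one informative coordinate in each of $n$ blocks. The information calculation follows the approach of Shamir (2014) and Acharya et al. (2023).

**The targets.** Use labels $\pm1$, and index coordinates by $(j,i)\in[n]\times[q]$. A target is indexed by $c=(i_j,s_j)_{j\le n}$, with $i_j\in[q]$ and $s_j\in\{\pm1\}$.

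Under $P_c$, the label $y$ is uniform and $x_{j,i_j}=s_jy$ for every $j$. All other coordinates are independent uniform signs. Let $S_c$ contain all perturbations of labeled points in the support of $P_c$.

**The weak learner.** Choose $j$ uniformly. For each $i\in[q]$, query $\Pr[\mathrm{sign}(z_{j,i})=y]$ with tolerance $1/16$, where $\mathrm{sign}(0)=1$. This estimates the edges of the $2q$ stumps $\pm\mathrm{sign}(z_{j,i})$ to within $1/8$. Return the stump with the largest estimate.

At a point of $S_c$, the stump $s_j\,\mathrm{sign}(z_{j,i_j})$ can err only if $|\delta_{j,i_j}|\ge1$. This happens for at most $n/4$ blocks. These $n$ stumps therefore have average edge at least $1/2$ on every distribution over $S_c$. The learner's expected edge is at least $1/2-1/4=1/4$.

**A noisy oracle.** Answer the robust algorithm's queries with independent Gaussian noise of variance
$$v^2=\frac{\sigma^2}{2\ln(24T)}.$$
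The probability that any noise term exceeds $\sigma$ in absolute value is at most $1/12$. Clipping the noise gives a valid oracle. With unclipped noise, the output $f$ therefore satisfies
$$\mathbb E\,R^{\rm adv}(f)\le5/12\qquad\text{under every }P_c.\tag{4}$$
Let $\nu_c$ be the law of this output.

**Changing one block has little effect.** Draw $c$ and $j$ uniformly. Obtain $c'$ by replacing $(i_j,s_j)$ with a uniform pair $(i,s)$ satisfying $i\ne i_j$.

Let $P^+$ be $P_c$ conditioned on $x_{j,i}=sy$, and let $\nu^+$ be the output law under $P^+$. The pair $(c,c')$ is exchangeable, and $P^+$ is symmetric in $c$ and $c'$.

The density of $P^+$ with respect to $P_c$ is $1+syx_{j,i}$. The $n(q-1)$ functions $yx_{j,i}$ with $i\ne i_j$ are centered and orthonormal under $P_c$. For every query $\varphi$, Bessel's inequality gives
$$\mathbb E_{j,i,s}\big(\varphi(P^+)-\varphi(P_c)\big)^2\le\frac1{4n(q-1)}.$$
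Apply the chain rule to the transcript, whose law under $P_c$ does not depend on $(j,i,s)$. This gives
$$\mathbb E\,\mathrm{KL}(\nu_c\|\nu^+)\le\frac{T}{8v^2n(q-1)}.$$
Pinsker's inequality, symmetry and the triangle inequality now yield
$$\mathbb E\,\mathrm{TV}(\nu_c,\nu_{c'})\le\xi:=\frac12\sqrt{\frac{T}{v^2n(q-1)}}.\tag{5}$$

**Robustness requires dependence on many blocks.** Put $k=\lfloor n/16\rfloor+1$. For $x\in\{\pm1\}^{nq}$, let $g_f(x)$ be the Hamming distance to the set of cube points where $f\ne+1$, truncated at $k$.

Flipping at most $n/16$ coordinates is an allowed perturbation. Hence $g_f=k$ at robustly classified positive examples, and $g_f=0$ at correctly classified negative examples. It follows that
$$\mathbb E_{P_c}[y\,g_f(x)]\ge k\big(1/2-R^{\rm adv}(f)\big).\tag{6}$$

Let $P_c^{(j)}$ impose only the constraints of the first $j$ blocks. Under $P_c^{(0)}$, the label is independent of $x$. Telescoping gives
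$$\mathbb E_{P_c}[y\,g_f(x)]=\sum_{j=1}^ns_jA_j(f),\qquad A_j(f)=\mathbb E_{P_c^{(j-1)}}[x_{j,i_j}g_f(x)].$$
Changing one coordinate changes $g_f$ by at most one, so $|A_j(f)|\le1/2$.

Neither $A_j$ nor $\nu_{c'}$ depends on $s_j$. Thus $s_jA_j(f)$ has mean zero when $c$ is uniform and $f\sim\nu_{c'}$. Replacing $\nu_{c'}$ with $\nu_c$ changes this mean by at most their expected total variation distance.

Summing over $j$ and using (4)–(6), we get
$$k/12\le n\xi.$$
Since $k>n/16$, this implies $T/v^2\ge n(q-1)/9216$. Substituting the value of $v^2$ proves the theorem. ∎

### B.4 Proof of Proposition 4

We give each classifier its own adversarial points, an idea of Montasser et al. (2019), and hide the robust classifier behind a parity.

For $z\in\mathbb R^{2n}$, define bit vectors by $a_i(z)=\mathbb I(z_i>2)$ and $w_i(z)=\mathbb I(z_{n+i}>0)$. For nonzero $u\in\{0,1\}^n$, let
$$h_u(z)=\mathbb I\big(w(z)=u\text{ and }\langle a(z),u\rangle\text{ is odd}\big).$$

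**The weak learner.** Query $p=\Pr[y=1]$. If the answer is at most $1/8$, return a uniformly random member. Its expected error is at most
$$\frac18+\frac1{40}+\frac1{2^n-1}\le\frac14.$$
Otherwise $p\ge1/10$. For the target $h_u$, we have $\Pr[y=1,\ w_i(z)=1]=pu_i$. A further $n$ queries of tolerance $1/40$ therefore determine $u$.

**The lower bound.** Under $P_u$, let $y=0$ and $x=(4a,0)$, where $a$ is uniform among bit vectors with $\langle a,u\rangle$ even. Perturbations preserve $a(z)=a$ and can produce any value of $w(z)$. Thus $h_u$ has adversarial risk zero, and every other member has adversarial risk $1/2$.

Let $P_0$ use a completely uniform $a$. For any query, $\varphi(P_u)-\varphi(P_0)$ is a Fourier coefficient of $\varphi$. By Parseval's identity, at most $1/(4\sigma^2)$ of these differences exceed $\sigma$ in absolute value.

Let the oracle for $P_u$ answer $\varphi(P_0)$ whenever this is valid, and answer exactly otherwise. For a fixed seed, a $T$-query algorithm then gives the same output for all but $T/(4\sigma^2)$ values of $u$. It identifies at most $1+T/(4\sigma^2)$ targets.

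Expected risk at most $1/3$ requires identifying at least $(2^n-1)/3$ targets on average. Hence $T=\Omega(\sigma^22^n)$. ∎

### B.5 Proof of Proposition 5

Use labels $\{0,1\}$, and assign each input $z$ a color as follows. Run the learner, answering each query $\varphi$ with
$$\tfrac12\big([\varphi(z,0)]+[\varphi(z,1)]\big).$$
Record both rounded values at every step, and record the final classifier's prediction at $z$. Since $|G|\le4/\tau$, there are at most $L=2(4/\tau)^{2q}$ colors.

Suppose $z$ and $z'$ have the same color, but some member of $\mathcal C$ labels them $0$ and $1$. Their runs coincide, and the answers are valid for the uniform distribution on $\{(z,0),(z',1)\}$. The output gives both points the same label, so its edge is zero. This contradicts the learner's guarantee. Every member of $\mathcal C$ is therefore constant on each color class.

Choose one representative of each color, and fix a member of $\mathcal C$. By the finite minimax theorem, some ensemble over $\mathcal H_0$ has margin at least $\gamma$ on all representatives labeled by this member.

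Draw $k=\lceil2\ln(2L)/\gamma^2\rceil$ classifiers independently from that ensemble. By Hoeffding's inequality and a union bound, their majority is correct on every representative with probability at least $1/2$.

Each member of $\mathcal C$ is thus determined by a $k$-tuple from $\mathcal H_0$. Since $|\mathcal H_0|\le(4/\tau)^q$,
$$\ln|\mathcal C|\le kq\ln(4/\tau)=O\big(q^2\log^2(4/\tau)/\gamma^2\big).\qquad∎$$
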